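# Linear regression for whole quantile functions: finite-sample confidence regions and Gaussian limits faster than root $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Béclin, Lafaye de Micheaux, Molinari and Ouimet (2024) obtained exact inference for a regression between quantile functions by reducing each curve to two numbers and fixing the error law. This paper treats whole curves, with any fixed number of predictors, an unknown intercept curve and an unknown error law. A confidence region is constructed that is valid at every sample size for all independent and identically distributed errors. Its size is determined for compact nondegenerate designs when the slope of the error is a random function with finite Fisher information, conditioned to lie above an unknown edge at which its density jumps. The estimator is then asymptotically normal, and the region is asymptotically an ellipsoid of diameter $O_{\mathsf P}(\sqrt{N+\log^3n}/n)=o_{\mathsf P}(n^{-1/2})$. Here $N$ is the expected number of curves on the lower envelope of $n/3$ error slopes. For polynomial errors of any odd degree $d\ge3$ with a positive, regular, light-tailed density, the rate is $n^{-5/6}$, and it is locally minimax over continuous edges. For stationary Gaussian slopes with Hölder paths, the procedure is locally minimax up to logarithms. The rate is $n^{-(2s+1)/(2s+2)+o(1)}$ for spectra of smoothness $s\le2$.

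**Keywords:** lower envelope, minimax rate, monotone polynomial, nonregular regression, permutation test, quantile function regression.

## 1. Introduction

In many imaging studies, each subject is summarized by a distribution, and the aim is to relate the distributions observed before and after a treatment. Quantile functions suit this purpose because they can be added and rescaled. Least squares models for them were proposed by Verde and Irpino (2010) and Dias and Brito (2015). Other forms of distributional regression are studied by Ghodrati and Panaretos (2022) and Chen, Lin and Müller (2023). Petersen, Liu and Divani (2021) give asymptotic tests when the predictors are scalars.

Béclin et al. (2024) made finite-sample inference possible by requiring that the error itself be a random quantile function. They represent curves as nondecreasing polynomials of degree $d$ in the normal quantile function. For $d=1$, one predictor and an exponential error in the scale, they derive an exact interval for the tilt coefficient, whose length has order $1/n$. Higher degrees, several predictors, other error laws and multivariate quantile functions are left open.

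Their fast rate comes from the edge of the error's support. When $d=1$, this edge is a point. For a general curve, monotonicity is a continuum of constraints, and an unknown intercept turns the edge into an unknown function. It is then unclear whether any advantage over the root-$n$ rate remains, and what should replace the exponential pivot.

The present paper answers both questions. Under the design and jump conditions of Section 3.1, an advantage always remains, even for infinite-dimensional errors. It is governed by the number $N$ of curves on the lower envelope of the error slopes: the standard error is at most of order $\sqrt{N+\log^3n}/n$, and the limit law is Gaussian. No shape constraint is placed on the error law. A lower bound over unknown edges shows that the rate is optimal for the polynomial and smooth Gaussian errors of Section 4, and optimal up to logarithms for rough stationary Gaussian errors.

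The closest earlier results concern functionals of a support boundary. Baldin and Reiß (2016) estimate the volume of a convex body with an error governed by the number of vertices of the sample hull, which gives $n^{-5/6}$ in the plane. Reiß and Selk (2017) obtain $n^{-(2s+1)/(2s+2)}$ for integrals of a Hölder boundary. In those works, the observations are points and the target is a functional of the edge. Here the observations are curves, and both the edge and the error law are nuisance parameters. For scalar one-sided errors, see Smith (1994) and Chernozhukov (2005), whose intermediate regression quantiles also have Gaussian limits.

The problem should also be distinguished from recent work on finite-sample adaptation to unknown noise (Compton and Valiant, 2025; Compton and Schramm, 2026; Wang and Gao, 2026), which concerns real-valued symmetric errors under shape constraints. Three classical ideas are borrowed: counting exceedances over the extreme of another sample (Rosenbaum, 1954), equating missing mass with an expected vertex fraction (Efron, 1965), and using an estimated score with centered predictors on fresh data (Bickel, 1982).

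Section 2 describes the representation of the data. Section 3 presents the model, the procedure and the general theorems. Section 4 applies them to polynomial and Gaussian errors, and Section 5 discusses their limits. The proofs are collected in Sections 6 and 7.

## 2. Quantile function data

Let $T$ be a compact metric space, and let $\|\cdot\|$ be the supremum norm on $C(T)$. A curve $q$ enters the analysis through its *slope profile* $Dq\in C(T)$. The map $D$ is linear, and $q$ is monotone exactly when $Dq\ge0$. There are three main cases.

* If $q=A\circ\Phi^{-1}$ for a polynomial $A$ of degree at most $d$, with $d$ odd, take $T=\mathbb R/\mathbb Z$ and $Dq(t)=\cos^{d-1}(\pi t)A'(\tan\pi t)$. The profiles form the $d$-dimensional space $\mathcal V_d$ of trigonometric polynomials of degree at most $(d-1)/2$.
* If $q\in C^1([0,1])$, take $Dq=q'$. No projection onto polynomials is needed.
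* If $q$ is a $C^1$ multivariate quantile map on a convex body, take $Dq(z,v)=v^\top\nabla q(z)v$, where $v$ ranges over the unit sphere.

The map $D$ removes the mean of the distribution. The regression of the means is an ordinary linear model and is not considered further.

## 3. A multiple linear regression model for quantile functions

The model is $Q_i=q_0+\sum_{j=1}^p\beta_jq_{ij}+E_i$, where the intercept $q_0$ is an unknown curve, the predictors are deterministic, and the errors are independent and identically distributed (iid). Applying $D$ gives
$$y_i(t)=x_i(t)^\top\beta+e_i(t),\qquad t\in T,\quad i\in\{1,\dots,n\},\tag{3.1}$$
where $e_i=Dq_0+DE_i$. If the $E_i$ are quantile functions, then all the $e_i$ lie above the unknown function $Dq_0$.

Discard at most two observations, so that $n=3k\ge6$, and divide the indices into blocks $I_1,I_2,I_3$ of size $k$. Within a block, write $\bar x$ for the mean predictor and set
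$$\tilde x_i=x_i-\bar x,\qquad \Sigma(t)=k^{-1}\sum_i\tilde x_i(t)\tilde x_i(t)^\top.$$
Let $B$ be a bound on all the Euclidean norms $|x_i(t)|$.

### 3.1. Mathematical setting

The expected number of curves on the lower envelope of $k$ errors is
$$N_k=k\,\mathsf P\Big(e_1(t)<\min_{2\le i\le k}e_i(t)\text{ for some }t\Big).$$
The design condition is the following.

**(D)** The number $p$ and the bound $B$ are fixed. On $I_2$ and $I_3$, one has $\Sigma(t)\succeq c_*I_p$ for all $t$, where $c_*>0$ is fixed.

A probability measure $G$ on $C(T)$ has a *score* along $u\in C(T)$ if some $\ell_u\in L^2(G)$ satisfies $\int\partial_u\varphi\,dG=\int\varphi\,\ell_u\,dG$ for all smooth cylindrical $\varphi$ that are bounded with bounded derivatives. The score is linear in $u$. The conditional laws of $G$ on lines parallel to $u$ have absolutely continuous densities with logarithmic derivative $-\ell_u$ (Bogachev, 2010, Chapter 3). Hence the Hellinger distance between $G$ and its translate by $u$, defined as the $L^2$ distance between root densities, is at most $\|\ell_u\|_2/2$. A Gaussian measure has scores along its Cameron–Martin space.

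For an *edge* $\gamma\in C(T)$, set $P_\gamma=G(\,\cdot\mid e\ge\gamma)$. Condition **(E)** on $(G,\gamma)$ has three parts.

**(E1)** All predictor profiles lie in a fixed compact set $\mathcal X\subset C(T)$. The measure $G$ has scores along the constant function $1$ and along $\mathcal X$, and these scores are bounded in $L^2(G)$.

**(E2)** Under $G$, the density of $\min_t(e-\gamma)(t)$ is positive at $0$. This density is continuous by (E1); see Section 6.

**(E3)** The edge is attained: $P_\gamma(e(t)<\gamma(t)+\varepsilon)>0$ for all $t$ and all $\varepsilon>0$.

Condition (E2) retains the one feature of the exponential law that matters here, namely its jump at the end of the support. The procedure uses neither $G$ nor $\gamma$.

### 3.2. Statistical inference

For an anchor $a\in\mathbb R^p$, the first block supplies the envelope $g_a=\min_{i\in I_1}(y_i-x_i^\top a)$. On either of the other blocks, and for a candidate $b\in\mathbb R^p$, let $z_i(a,b)$ and $t_i(a,b)$ be the minimum and a minimizer of the function
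$$y_i-\bar x^\top a-\tilde x_i^\top b-g_a .$$
Minimizers are selected by a fixed measurable rule that ignores additive constants. Call $i$ *exposed* at margin $\delta$ if $z_i(a,b)<\delta$. Let $m(a,b,\delta)$ be the number of exposed indices, and define
$$S(a,b,\delta)=\sum_{i\text{ exposed}}\tilde x_i(t_i),\qquad V(a,b,\delta)=\sum_{i\text{ exposed}}\Sigma(t_i),\qquad M(a,b,\delta)=\sum_i(\delta-z_i)_+ .$$
The function $M$ is convex in $b$, and $S$ is a subgradient. At $b=\beta$, the exposed curves form a random subsample of the block, so $S$ has mean zero.

#### 3.2.1. A preliminary region

Using block $I_2$, let $\mathcal C_0$ be the set of all $b$ such that
$$|S(a,b,\delta)|_\infty\le20B\sqrt{p\,m(a,b,\delta)\log n}\quad\text{for all }a\in n^{-2}\mathbb Z^p\cap[-n,n]^p\text{ and all }\delta\in\mathbb R .$$
The first result needs neither a density nor a jump.

**Theorem 3.1.** *For every iid error law on $C(T)$, one has $\mathsf P(\beta\in\mathcal C_0)\ge1-1/n$.*

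*Suppose also that (D) holds, that $|\beta|_\infty\le n$, and that $e_1\ge\gamma$ almost surely for some $\gamma\in C(T)$. Let $\omega$ be the quantile function of $\min_t(e_1-\gamma)(t)$. There is $C=C(p,B,c_*)$ such that, if $\varepsilon\in(0,1)$ and $C(N_k/\varepsilon+\log n)/n\le\lambda<1$, then*
$$\sup_{b\in\mathcal C_0}|b-\beta|\le C\{\omega(\lambda)+n^{-2}\}\sqrt{\frac{\log n}{n\lambda}}$$
*with probability at least $1-\varepsilon-2/n$.*

#### 3.2.2. The estimator and the confidence region

Choose $\hat a\in\mathcal C_0$ measurably. Still on block $I_2$, set
$$\delta_0=2B\operatorname{diam}\mathcal C_0,\qquad\hat\delta=2\delta_0+\{m(\hat a,\hat a,\delta_0)+\log^3n\}/n .$$
If $\mathcal C_0$ is empty or unbounded, put $\hat a=0$ and $\hat\delta=1$.

Now evaluate $m,S,V,M$ on block $I_3$ at $(\hat a,b,\hat\delta)$. Let $\hat\beta$ minimize $M(b)$, and put $X^2(b)=S(b)^\top V(b)^+S(b)$, where $+$ denotes the pseudoinverse. For a permutation $\varpi$ of $I_3$, define $X^2_\varpi(b)$ by replacing $\tilde x_i$ with $\tilde x_{\varpi(i)}$ in the sum $S$, keeping the exposed set and the points $t_i$ unchanged. Given $\alpha\in(0,1)$, the confidence region is
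$$\mathcal C=\{b:\ X^2_\varpi(b)\ge X^2(b)\text{ for more than a fraction }\alpha\text{ of all }\varpi\}.$$

**Theorem 3.2.** *For every $n$, every design and every iid error law, $\mathsf P(\beta\in\mathcal C)\ge1-\alpha$.*

*Suppose that (D) and (E) hold, that $\beta$ stays bounded, and that the errors have law $P_{\gamma_n}$, where $\gamma_n\to\gamma$ in $C(T)$. Then $N_k=o(n)$, and there are random matrices $\Omega_n$, determined by the design and the first two blocks, with the following properties.*

1. *With probability tending to one, the eigenvalues of $\Omega_n$ lie between two constant multiples of $\hat\delta/n$. Moreover, $n\hat\delta=O_{\mathsf P}(N_k+\log^3n)$.*
2. *The vector $\Omega_n^{-1/2}(\hat\beta-\beta)$ converges in law to $\mathcal N(0,I_p)$.*
3. *Let $\mathcal E_r=\{b:(b-\hat\beta)^\top\Omega_n^{-1}(b-\hat\beta)\le r\chi^2_{p,1-\alpha}\}$. For every $\varepsilon\in(0,1)$, $\mathsf P(\mathcal E_{1-\varepsilon}\subseteq\mathcal C\subseteq\mathcal E_{1+\varepsilon})\to1$.*

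*In particular,*
$$|\hat\beta-\beta|+\operatorname{diam}\mathcal C=O_{\mathsf P}\Big(\frac{\sqrt{N_k+\log^3n}}{n}\Big)=o_{\mathsf P}(n^{-1/2}).$$

**Remark 3.1.** The region acquires its ellipsoidal shape without any estimate of $\Omega_n$ or of the rate. When $d=1$, one has $N_k=1$, and the rate of Béclin et al. (2024) is recovered up to a factor $\log^{3/2}n$.

### 3.3. A lower bound

In this subsection and in Section 4, $T=\mathbb R/\mathbb Z$ and $\sum_{i=1}^nx_i=0$. This centering only moves a term into the intercept.

**Theorem 3.3.** *Suppose that $(G,0)$ satisfies (E1) and (E2), and that $\mathsf E_G\|e\|_{C^s}<\infty$ for some $s\in(0,2]$. There are $c,w_0>0$ with the following property. Let $w\in(0,w_0]$ satisfy $P_0(e(t)<w)\le1/n$ for all $t$, and let*
$$|h|\le\frac{c\sqrt{w/n}}{1+\log_+\{1/(nw^{1+1/s})\}} .$$
*Then, for every $\beta$ and every estimator $\tilde\beta$, there are $b\in\{\beta,\beta+h\}$ and a continuous edge $0\le\gamma\le w$ such that $\mathsf P(|\tilde\beta-b|\ge|h|/2)\ge1/3$ under the coefficient $b$ and the error law $P_\gamma$.*

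The estimator may use $G$. The loss is therefore caused by ignorance of the edge alone.

## 4. Application to polynomial and Gaussian errors

A centered stationary Gaussian profile has the form
$$e(t)=\eta_0+\sum_{j\ge1}(\eta_j\cos2\pi jt+\eta_j'\sin2\pi jt),\tag{4.1}$$
with independent coefficients $\eta_j,\eta_j'\sim\mathcal N(0,v_j)$. For such a law $G$, it is assumed throughout that $v_0>0$ and that the predictor profiles lie in a fixed Cameron–Martin ball.

**Theorem 4.1.** *Assume (D) and one of the following.*

* *(a) For an odd $d\ge3$, $G$ has a positive continuous density on $\mathcal V_d$ that has finite Fisher information and is at most $C\exp(-c\|e\|)$. The predictor profiles lie in $\mathcal V_d$.*
* *(b) $G$ has the form (4.1), with $C^2$ paths and $v_1>0$.*

*Then Theorem 3.2 applies with $\gamma=0$, and $|\hat\beta-\beta|+\operatorname{diam}\mathcal C=O_{\mathsf P}(n^{-5/6})$, uniformly over $\beta$ in a fixed ball and over continuous edges $0\le\gamma\le n^{-2/3}$. No estimator has error $o_{\mathsf P}(n^{-5/6})$ uniformly over this class. At $\gamma=0$, the eigenvalues of $\Omega_n$ are of exact order $n^{-5/3}$ in probability.*

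Case (a) includes the exponential law on the cone of nonnegative profiles, which arises from the density proportional to $\exp(-\int|e|)$. The exponent is the same for every $d\ge3$.

**Theorem 4.2.** *Assume (D), and let $G$ have the form (4.1), with Hölder continuous paths. Let $w_n$ be the $1/n$ quantile of $e(0)$ under $P_0$. Then Theorem 3.2 applies with $\gamma=0$. Uniformly over $\beta$ in a fixed ball and over continuous edges $0\le\gamma\le w_n$,*
$$|\hat\beta-\beta|+\operatorname{diam}\mathcal C=O_{\mathsf P}\big(\sqrt{w_n/n}\,\log^{3/2}n\big).$$
*No estimator has error $o_{\mathsf P}(\sqrt{w_n/n}/\log n)$ uniformly over this class. If $v_j\asymp(1+j)^{-1-2s}$ with $0<s\le2$, then*
$$\sqrt{w_n/n}=n^{-(2s+1)/(2s+2)+o(1)} .$$

For example, slopes of Brownian roughness give the exponent $2/3$.

## 5. Discussion

The advantage of one-sided errors found by Béclin et al. (2024) does not depend on reducing curves to two numbers or on knowing the error law. Under (D) and (E), it persists for whole curves and for multivariate quantile maps, and inference takes the familiar form of a Gaussian limit with a chi-square ellipsoid.

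Three limitations should be kept in mind. First, the lower bounds are minimax statements over continuous edges. They do not exclude faster rates when the edge is known or parametric. Second, optimality is proved only for the families of Section 4. If the roughness of the errors varies along the curve, a weighted procedure may do better. Third, the construction splits the sample and uses a large grid with conservative constants. Its coverage holds at every sample size, but it is not expected to be informative with a few dozen patients.

## References

Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Process. Appl.* 126, 3716–3732.

Béclin, M.-F., Lafaye de Micheaux, P., Molinari, N. and Ouimet, F. (2024). A linear regression model for quantile function data applied to paired pulmonary 3d CT scans. arXiv:2412.15049.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

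Bogachev, V. I. (2010). *Differentiable Measures and the Malliavin Calculus.* American Mathematical Society.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* 66, 379–386.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 305–321.

Chen, Y., Lin, Z. and Müller, H.-G. (2023). Wasserstein regression. *J. Amer. Statist. Assoc.* 118, 869–882.

Chernozhukov, V. (2005). Extremal quantile regression. *Ann. Statist.* 33, 806–839.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Dias, S. and Brito, P. (2015). Linear regression model with histogram-valued variables. *Stat. Anal. Data Min.* 8, 75–113.

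Efron, B. (1965). The convex hull of a random set of points. *Biometrika* 52, 331–343.

Ghodrati, L. and Panaretos, V. M. (2022). Distribution-on-distribution regression via optimal transport maps. *Biometrika* 109, 957–974.

Petersen, A., Liu, X. and Divani, A. A. (2021). Wasserstein F-tests and confidence bands for the Fréchet regression of density response curves. *Ann. Statist.* 49, 590–611.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23, 1022–1055.

Rosenbaum, S. (1954). Tables for a nonparametric test of location. *Ann. Math. Statist.* 25, 146–150.

Smith, R. L. (1994). Nonregular regression. *Biometrika* 81, 173–183.

Verde, R. and Irpino, A. (2010). Ordinary least squares for histogram data based on Wasserstein distance. *Proceedings of COMPSTAT'2010*, 581–588.

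Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

## 6. Proofs of the results in Section 3

The constants $c,C>0$ may change from line to line and never depend on $n$. Put $\hat\gamma=\min_{i\in I_1}e_i$ and $\tilde g_a=g_a+\bar x^\top(a-\beta)$. Then
$$z_i(a,b)=\min_t\{e_i-\tilde x_i^\top(b-\beta)-\tilde g_a\}(t),\qquad\|\tilde g_a-\hat\gamma\|\le2B|a-\beta|.\tag{6.1}$$
Let $m_0=\#\{i\in I_2:e_i\not\ge\hat\gamma\}$. Then $\mathsf Em_0\le N_k$.

Three facts about $X=\sum_ia_{i\varpi(i)}$, with $\varpi$ a uniform permutation of $k$ indices, will be used. If all $a_{ij}\in[0,1]$, then
$$\mathsf P(|X-\mathsf EX|\ge x)\le2\exp\{-x^2/(4\mathsf EX+2x)\}\tag{6.2}$$
by Proposition 1.1 of Chatterjee (2007). If the rows and columns of $(a_{ij})$ sum to zero, then $\mathsf{Var}X=(k-1)^{-1}\sum a_{ij}^2$. In that case, the Kolmogorov distance from the standardized $X$ to $\mathcal N(0,1)$ is at most $Ck^{-1}\sum|a_{ij}|^3/(\mathsf{Var}X)^{3/2}$ (Bolthausen, 1984).

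### 6.1. The preliminary region

Fix a block and a function $\tilde g_a$ independent of its errors. Write $z_i=z_i(a,\beta)$, $t_i=t_i(a,\beta)$ and $F(\delta)=\#\{i:z_i<\delta\}$. Given the unordered errors, their assignment to the predictors is uniform.

Consider an exposed set of size $m\ge1$ and a coordinate $l$. Apply (6.2) with entries $\{\tilde x_{jl}(t_i)+2B\}/(4B)$ in the exposed rows and zero elsewhere. Here $\mathsf EX=m/2$ and $|X-\mathsf EX|\le m/2$. Taking $x=5\sqrt{pm\log n}$, and a union bound over $p$ coordinates and at most $k$ exposed sets, gives
$$|S(a,\beta,\delta)|_\infty\le20B\sqrt{pF(\delta)\log n}\quad\text{for all }\delta,\tag{6.3}$$
except with probability $2pkn^{-8p}$.

**Lemma 6.1.** *Under (D), there is $c_0\in(0,2B]$ such that the following holds with probability at least $1-1/n$. The bound (6.3) is valid and, for all $\delta$ and $b$, with $r=|b-\beta|$,*
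$$|S(a,b,\delta)|\ge c\{F(\delta+c_0r)-F(\delta)\}-C\log n-|S(a,\beta,\delta)|,\qquad m(a,b,\delta)\le F(\delta+2Br).$$

*Proof.* The bound on $m$ follows from (6.1).

For each $t$ and each unit vector $v$, the numbers $v^\top\tilde x_j(t)$ have mean zero, mean square at least $c_*$, and modulus at most $2B$. Their positive parts therefore have mean at least $c_*/(4B)$. Hence a fraction at least $c_*/(16B^2)$ of them are at least $3c_0:=c_*/(8B)$.

Apply (6.2) to the corresponding indicators. Take a union bound over a $c_0/(2B)$-net of the sphere and over the at most $k^2$ sets $\{i:z_i\in J\}$, where $J$ is an interval. With probability at least $1-1/(2n)$, for all $J$ and all unit $v$,
$$\#\{i:z_i\in J,\ v^\top\tilde x_i(t_i)\ge2c_0\}\ge c\,\#\{i:z_i\in J\}-C\log n .$$
With $h=b-\beta$, convexity and evaluation at the points $t_i$ give
$$r|S(a,b,\delta)|\ge M(a,b,\delta)-M(a,\beta,\delta)\ge h^\top S(a,\beta,\delta)+\sum_{z_i\ge\delta}\{\delta-z_i+\tilde x_i(t_i)^\top h\}_+ .$$
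Every index with $z_i\in[\delta,\delta+c_0r)$ and $\tilde x_i(t_i)^\top h\ge2c_0r$ contributes at least $c_0r$ to the last sum. ∎

*Proof of Theorem 3.1.* The grid has at most $(3n^3)^p$ points, so (6.3) gives the coverage claim.

For the size bound, let $a$ be a grid point nearest to $\beta$. Then $\|\tilde g_a-\hat\gamma\|\le\eta:=2B\sqrt p\,n^{-2}$. Work on the event of Lemma 6.1, and put $U=\sqrt{F+\log n}$. If $b\in\mathcal C_0$ and $r=|b-\beta|>0$, then, with $l=2Br$,
$$F(\delta+c_0r)-F(\delta)\le C\sqrt{\log n}\,U(\delta+l)\quad\text{for every }\delta .$$
Adding $\lceil2B/c_0\rceil$ such inequalities yields
$$U(\delta+l)^2-U(\delta)^2\le C\sqrt{\log n}\,U(\delta+2l).$$
Choose $\delta$ to maximize $\Delta=U(\delta+l)-U(\delta)$, which takes finitely many values. The left side is at least $\Delta\,U(\delta+l)$, while $U(\delta+2l)\le U(\delta+l)+\Delta\le2U(\delta+l)$. Thus $\Delta\le C\sqrt{\log n}$, and so
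$$U(\delta')-U(\delta)\le C\sqrt{\log n}\,\{1+(\delta'-\delta)/r\}\quad\text{whenever }\delta<\delta'.$$

Take $\delta=-\eta$ and $\delta'=\omega(\lambda)+2\eta$. By Markov's inequality, $F(\delta)\le m_0\le N_k/\varepsilon$ with probability at least $1-\varepsilon$. Since $\hat\gamma\ge\gamma$, the count $F(\delta')$ includes every $i$ with $\min(e_i-\gamma)\le\omega(\lambda)$. Chernoff's bound gives $F(\delta')\ge k\lambda/2$ with probability at least $1-1/n$. If the constant in the condition on $\lambda$ is large, the last display becomes $\sqrt{k\lambda}\le C\sqrt{\log n}\,\{\omega(\lambda)+3\eta\}/r$. ∎

### 6.2. The error law near its edge

Write $e=\gamma+\xi+\mu$, where $\mu=\min(e-\gamma)$, so that $\min\xi=0$. Let $\tau$ be the selected zero of $\xi$. By (E1), the conditional law of $\mu$ given $\xi$ under $G$ has a continuous density $f_\xi$, and
$$f^*(\xi):=\sup_zf_\xi(z)\le\int|f_\xi'|=\mathsf E_G(|\ell_1|\mid\xi)\in L^2(G).$$
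By (E2), there is $r_0>0$ such that the set $\Xi_0=\{\xi:f_\xi\ge r_0\text{ on }[-2r_0,2r_0]\}$ has positive probability. Define a finite nonzero measure on $T$ by
$$\sigma(A)=\mathsf E_G\{f_\xi(0)\mathbf 1_{\tau\in A}\}/G(e\ge\gamma).$$

**Lemma 6.2.** *In the asymptotic setting of Theorem 3.2, the following holds under $P_{\gamma_n}$ for large $n$. For every $g\in C(T)$, the density of $\min(e-g)$ is at most $C$. If $g\ge\gamma_n$ and $\|g-\gamma\|\le r_0$, this density is at least $c$ on $[0,r_0]$. Furthermore, $\|\hat\gamma-\gamma\|\to0$ in probability and $N_k=o(n)$.*

*Proof.* One has $\min(e-g)=\mu-\max(g-\gamma-\xi)$, and the last maximum has modulus at most $\|g-\gamma\|$. Condition on $\xi$. The upper bound follows from the integrability of $f^*$ and from $G(e\ge\gamma_n)\to G(e\ge\gamma)>0$. The lower bound follows by restricting to $\Xi_0$.

By (E3), every $t$ has a neighborhood $O$ such that $G(\mu>\eta,\ \sup_O(e-\gamma)<\varepsilon)>0$ for some $\eta>0$. Finitely many of these neighborhoods cover $T$. Each of the corresponding events occurs in $I_1$ with probability tending to one, which proves that $\hat\gamma\to\gamma$. The same argument applies to $k-1$ curves, and
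$$N_k/k\le\mathsf P\big\{\mu(e_1)<\|\min_{2\le i\le k}e_i-\gamma\|\big\}\to0 .\qquad∎$$

The next lemma shows that the limiting curvature of the criterion does not depend on how the edge is estimated. Let $\mathcal U$ be the convex hull of $\mathcal X\cup(-\mathcal X)$.

**Lemma 6.3.** *In the same setting, suppose that $g_n\to\gamma$ in $C(T)$, $g_n\ge\gamma_n+\delta_n/2$ with $\delta_n>0$, and $0<\eta_n=o(\delta_n)$. Put $\rho(e)=\max_t(g_n-e)_+(t)$. Let $t(e)$ minimize $e-g_n$, and set $\psi_u(e)=u(t(e))\mathbf 1_{\rho(e)>0}$. Then, uniformly in $u\in\mathcal U$,*
$$\mathsf E_{P_{\gamma_n}}\{\rho(e-\eta_nu)-\rho(e)-\eta_n\psi_u(e)\}=\frac{\eta_n^2}2\Big\{\int u^2d\sigma+o(1)\Big\}.$$

*Proof.* Fix $u\in\mathcal X$, and let $Z$ be the set of $e$ for which $u$ is not constant on $\{\xi=0\}$. One has $e+ru\in Z$ only at the countably many kinks of the concave function $r\mapsto\mu(e+ru)$. By Fubini's theorem, $G(Z-ru)=0$ for almost every $r$. Letting $r\to0$ gives $G(Z)=0$. Since $\mathcal X$ is compact, it follows that, almost surely,
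$$o_\xi(\varepsilon):=\sup_{u\in\mathcal U}\ \sup_{\xi(t)\le2\varepsilon}|u(t)-u(\tau)|\to0\quad\text{as }\varepsilon\to0 .$$

Let $\varepsilon_n=\|g_n-\gamma\|+\|\gamma_n-\gamma\|+\eta_n\sup_{\mathcal U}\|u\|$, and take $0\le r\le\eta_n$. Write $G_r$ for the law of $e-ru$ under $G$, and define
$$A(r)=\int\psi_u(e-ru)\mathbf 1_{e\ge\gamma_n}\,dG=\int\psi_u(e)\mathbf 1_{e+ru\ge\gamma_n}\,dG_r .$$
The last integrand is bounded and vanishes outside $\{|\mu|\le\varepsilon_n\}$. This set has measure $O(\varepsilon_n)$ under both $G$ and $G_r$, and the Hellinger distance between these laws is $O(r)$. By the Cauchy–Schwarz inequality, replacing $G_r$ with $G$ changes $A(r)$ by $O(r\sqrt{\varepsilon_n})$. With $\zeta_r=\max(\gamma_n-\gamma-\xi-ru)$, one obtains
$$A(r)-A(0)=\mathsf E_G\int_{\zeta_r}^{\zeta_0}\psi_u(\gamma+\xi+z)f_\xi(z)\,dz+O(r\sqrt{\varepsilon_n}).$$

Because $|\zeta_r-\zeta_0|\le Cr<\delta_n/2$, the function $\rho$ is positive throughout this range of integration. The point $t(e)$ and the maximizers defining $\zeta_0$ and $\zeta_r$ all lie in $\{\xi\le2\varepsilon_n\}$. Hence both $\psi_u$ and $(\zeta_0-\zeta_r)/r$ are within $o_\xi(\varepsilon_n)$ of $u(\tau)$. Dominated convergence, with majorant $Cf^*$, gives
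$$A(r)-A(0)=r\big[\mathsf E_G\{u(\tau)^2f_\xi(0)\}+o(1)\big],$$
uniformly in $u$ and $r$. Finally, $\psi_u(e-ru)$ is a subgradient of the convex function $r\mapsto\rho(e-ru)$. Integrate over $r\in[0,\eta_n]$ and divide by $G(e\ge\gamma_n)$. ∎

### 6.3. Proof of Theorem 3.2

Given the first two blocks, the pairs $(z_i,t_i)$, $i\in I_3$, are iid at $b=\beta$. The permutation test therefore has level at most $\alpha$. The asymptotic claims are proved in four steps.

*Step 1: the margin.* For the edge $\gamma_n$, Lemma 6.2 gives $\omega(\lambda)\le C\lambda$ when $\lambda$ is small. Theorem 3.1 then yields $n\delta_0=O_{\mathsf P}(N_k+\log n)$. On the event $\beta\in\mathcal C_0$,
$$m_0\le m(\hat a,\hat a,\delta_0)\le\#\{i\in I_2:\min(e_i-\hat\gamma)<2\delta_0\}.$$
If $2\delta_0$ is replaced by a deterministic $\delta\ge0$, the last count has mean at most $N_k+Ck\delta$. Hence $n\hat\delta=O_{\mathsf P}(N_k+\log^3n)$, and $\hat\delta\to0$ in probability.

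On $I_3$, put $g=\tilde g_{\hat a}+\hat\delta$. By (6.1), $\hat\gamma+\hat\delta/2\le g\le\hat\gamma+2\hat\delta$ whenever $\beta\in\mathcal C_0$. Let $\nu_0=P_{\gamma_n}(e\not\ge\hat\gamma)$ and $\nu=P_{\gamma_n}(e\not\ge g)$. Given $I_1$, the count $m_0$ is binomial with mean $k\nu_0$. Thus, with probability tending to one,
$$\nu_0\le C\hat\delta\quad\text{and, by Lemma 6.2,}\quad c\hat\delta\le\nu\le C\hat\delta.\tag{6.4}$$

Condition on the first two blocks. It suffices to treat deterministic sequences $g\to\gamma$ and $\hat\delta\to0$ that satisfy $g\ge\gamma_n+\hat\delta/2$, $n\hat\delta\ge\log^3n$ and (6.4). Set $r_n=\sqrt{\hat\delta/k}$. Then $r_n=o(\hat\delta)$ and $kr_n/\log n\to\infty$.

*Step 2: normality.* In the notation of Lemma 6.3, $M(\beta+h)=\sum_i\rho(e_i-\tilde x_i^\top h)$. Define
$$H_n=\int\Sigma\,d\sigma,\qquad V_n=k\,\mathsf E\{\Sigma(t(e))\mathbf 1_{\rho(e)>0}\},\qquad\Omega_n=k^{-2}H_n^{-1}V_nH_n^{-1}.$$
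Assertion 1 follows from (D) and (6.4).

The vector $S(\beta)$ is a sum of bounded independent terms. Its mean is zero because $\sum_i\tilde x_i=0$, and its covariance is $V_n+O(k\nu^2)$. Lyapunov's theorem shows that $V_n^{-1/2}S(\beta)$ converges in law to $\mathcal N(0,I_p)$.

For fixed $v\in\mathbb R^p$, consider
$$R(v)=M(\beta+r_nv)-M(\beta)-r_nv^\top S(\beta).$$
This is a sum of independent terms in $[0,Cr_n]$. Lemma 6.3 gives $\mathsf ER(v)=kr_n^2\{v^\top H_nv/2+o(1)\}$. Also, $\mathsf{Var}R(v)\le Cr_n\mathsf ER(v)=o((kr_n^2)^2)$.

Pass to subsequences along which $H_n$ converges. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). Since the limit is differentiable, comparison with difference quotients shows that the subgradients also converge uniformly. Therefore, for each $K$,
$$\sup_{|h|\le Kr_n}|S(\beta+h)-S(\beta)-kH_nh|=o_{\mathsf P}(kr_n).\tag{6.5}$$
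By convexity, $\hat\beta-\beta=-(kH_n)^{-1}S(\beta)+o_{\mathsf P}(r_n)$. This proves assertion 2.

*Step 3: nearby candidates.* Suppose that $|b-\beta|\le Kr_n$, and put $\kappa=4BKr_n$. Only indices with $|\min(e_i-g)|\le\kappa$ can enter or leave the exposed set. By Lemma 6.2, their number is $O_{\mathsf P}(kr_n)=o_{\mathsf P}(k\nu)$.

The point $t_i(\hat a,b)$ minimizes $e_i-g$ to within $\kappa$. Fix $u\in\mathcal X$ and $\varepsilon>0$. Suppose that $\rho(e)>0$ and that some such near-minimizer $t$ satisfies $|u(t)-u(t(e))|>\varepsilon$. With $\eta_n=2\kappa/\varepsilon$, the nonnegative integrand of Lemma 6.3 is then at least $\eta_n\varepsilon-\kappa=\kappa$, either for $u$ or for $-u$. By Markov's inequality, this event has probability $O(r_n)=o(\nu)$. Apply this to a finite $\varepsilon$-net of $\mathcal X$, and use the law of large numbers at $b=\beta$. Uniformly over the candidates considered,
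$$m(b)=k\nu\{1+o_{\mathsf P}(1)\},\qquad V(b)=V_n+o_{\mathsf P}(k\nu).\tag{6.6}$$

For a unit vector $v$, the matrix with entries $v^\top\tilde x_j(t_i)$ in the exposed rows, and zero elsewhere, has zero row sums and column means $O(m/k)$. Hence the permuted version of $S(b)$ has covariance $V(b)+O(m^2/k)$, and this covariance is always $\preceq2V(b)$. Bolthausen's bound is $O(m^{-1/2})$ for each $v$. By the Cramér–Wold device, the permutation law of $X^2_\varpi(b)$ tends to $\chi^2_p$ along any sequence with $m\to\infty$ and $m/k\to0$. Together with (6.5) and (6.6), this proves assertion 3 inside the ball $|b-\beta|\le Kr_n$.

*Step 4: distant candidates.* The covariance bound and Markov's inequality show that every $b\in\mathcal C$ satisfies $X^2(b)\le2p/\alpha$.

Write $\bar r=\min(r,1)$. Lemma 6.2 and Chernoff's bound over dyadic values of $r$ imply that, with probability tending to one,
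$$F(\hat\delta+c_0r)-F(\hat\delta)\ge ck\bar r,\qquad F(\hat\delta+2Br)\le Ck(\hat\delta+\bar r)\qquad\text{for all }r\ge r_n .$$
Also, $|S(\beta)|=O_{\mathsf P}(kr_n)$ and $V(b)\preceq4B^2m(b)I_p$. By Lemma 6.1, all $b$ with $r=|b-\beta|\ge Kr_n$ satisfy
$$X^2(b)\ge\frac{ck\bar r^2}{\hat\delta+\bar r}\ge c\min(K^2,kr_n),$$
outside an event whose limiting probability tends to zero as $K\to\infty$. For large $K$ and $n$, all these candidates are rejected. ∎

### 6.4. Proof of Theorem 3.3

*A prior on edges.* Put $\theta=9/s+\max[0,\log_2\{1/(nw^{1+1/s})\}]$, so that $\theta\ge4$. Define
$$\Lambda(z)=nw\,(w/z-1)_+^{\theta},\qquad W(e)=\int\Lambda(e(t))\,dt .$$
Take a Poisson process on $T\times(0,w)$ with intensity $|\Lambda'(z)|\,dt\,dz$. Let $\gamma(t)=z$ at each atom $(t,z)$, and let $\gamma(t)=0$ elsewhere. This function is upper semicontinuous, and $\mathsf P(\gamma\le e)=\exp\{-W(e)\}$ for every positive $e$.

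Write $Z(\gamma)=P_0(e\ge\gamma)$. If $w_0$ is small, then $Z(\gamma)\ge P_0(\mu\ge w)\ge1/2$. The prior is the law of $\gamma$ reweighted by $Z(\gamma)^n$. Under the resulting mixture, the density of $(e_1,\dots,e_n)$ with respect to $P_0^{\otimes n}$ is
$$\Psi=\exp\{-W(\min_ie_i)\}\big/\mathsf EZ(\gamma)^n .$$

*One marginal.* Fix a positive $e$, and build $\gamma'$ from the atoms below its graph. The number $J$ of remaining atoms is Poisson with mean $W(e)$ and is independent of $\gamma'$. Each of these atoms removes $P_0$-mass at most $1/n$, so it multiplies $Z^n$ by at least $(1-2/n)^n\ge1/16$. Hence
$$\mathsf EZ(\gamma)^n\ge\mathsf EZ(\gamma')^n\,\mathsf E16^{-J}=\mathsf EZ(\gamma')^n\exp\{-15W(e)/16\}.$$
The marginal density of $e_1$ with respect to $P_0$ is therefore
$$\frac{\exp\{-W(e)\}\,\mathsf EZ(\gamma')^{n-1}}{\mathsf EZ(\gamma)^n}\le2\exp\{-W(e)/16\}.\tag{6.7}$$

*The information in one curve.* Let $\Gamma(e)=\int|\Lambda'(e(t))|\,dt$ and $A(e)=nw\,\mathrm{Leb}\{e<w\}$. Both vanish unless $\mu<w$, and $\mathsf E_{P_0}A\le w$. Hölder's inequality gives $\Gamma\le\theta\mu^{-1}(W+W^{1-1/\theta}A^{1/\theta})$. Consequently,
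$$\Gamma^2\exp(-W/16)\le C\theta^2\mu^{-2}(1+A)^{1/2}\exp(-W/32)\mathbf 1_{\mu<w}.$$

Since $\tau$ is a minimizer, $\xi(t)\le L|t-\tau|^s$ for some integrable $L=L(\xi)\ge1$. Thus $e\le2\mu$ on a set of measure at least $(\mu/L)^{1/s}$. If $x=w/(3\mu)\ge2$, the choice of $\theta$ gives
$$W\ge nw(\mu/L)^{1/s}x^\theta\ge\{x^8/(3L)\}^{1/s},$$
so that $\exp(-W/16)\le C\sqrt L\,x^{-4}$. It follows that $\mu^{-4}\exp(-W/16)\le C\sqrt L\,w^{-4}$ whenever $0<\mu<w$. Moreover,
$$\mathsf E_{P_0}(\sqrt L\,\mathbf 1_{\mu<w})\le Cw\,\mathsf E_G(f^*\sqrt L)\le Cw .$$
The Cauchy–Schwarz inequality now yields
$$\mathsf E_{P_0}\{\Gamma^2\exp(-W/16)\}\le C\theta^2(w^{-3})^{1/2}w^{1/2}=C\theta^2/w.\tag{6.8}$$

*The information in the sample.* Replacing $\beta$ with $\beta+h$ translates the data by $(u_1,\dots,u_n)$, where $u_i=x_i^\top h$. Each $u_i$ belongs to $C^s$, because this linear space carries $G$ and small translates of $G$ along $u_i$ are not singular to $G$.

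Consider a line in the direction $(u_1,\dots,u_n)$ consisting of $C^s$ curves. The function $\Psi$ is locally Lipschitz on the interval where all the curves are positive. It tends to zero at the finite ends of this interval, by Fatou's lemma, because $W=\infty$ for a nonnegative $C^s$ curve with a zero. The root density of the mixture is therefore continuous on almost every such line. It is absolutely continuous there provided that its derivative is square integrable, which is checked next.

Ties between curves occur on a null set of $t$, almost surely. The logarithmic derivative of the mixture is thus $\sum_i\zeta_i(u_i)$, where
$$\zeta_i(u)=-\ell_u(e_i)+\int_{\{e_i=\min_je_j\}}|\Lambda'(e_i(t))|\,u(t)\,dt .$$
By (6.7) and (6.8), $\mathsf E\zeta_i(u_i)^2\le C\theta^2|h|^2/w$. By exchangeability, the bilinear form $K(u,u')=\mathsf E\zeta_i(u)\zeta_j(u')$ is the same for all $i\ne j$. Since $\sum_iu_i=0$,
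$$\mathsf E\Big\{\sum_i\zeta_i(u_i)\Big\}^2=\sum_i\{\mathsf E\zeta_i(u_i)^2-K(u_i,u_i)\}\le2\sum_i\mathsf E\zeta_i(u_i)^2\le Cn\theta^2|h|^2/w .$$
The Hellinger distance between the two mixtures is at most half the square root of this quantity, and it bounds their total variation distance. For small $c$, the latter is at most $1/4$. Every estimator therefore errs by at least $|h|/2$ with probability at least $3/8$, for one of the two coefficients and some realization of $\gamma$.

Finally, choose continuous functions $\gamma_j\downarrow\gamma$ with $\gamma_j\le w$. By compactness, the sets $\{e\ge\gamma_j\}$ increase to a set containing $\{\min(e-\gamma)>0\}$. The set $\{\min(e-\gamma)=0\}$ is null, as one sees by conditioning on $\xi$. Hence $P_{\gamma_j}\to P_\gamma$ in total variation, and some continuous edge gives probability at least $1/3$. ∎

## 7. Proofs of the results in Section 4

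Conditions (E1) and (E2) hold in every case. For polynomials, (E2) follows from the positivity of the density. For (4.1), Cameron–Martin balls are compact in $C(T)$, and $f_\xi(z)=\varphi(z+\int\xi)$, where $\varphi$ is the density of $\eta_0$. Uniformity over edges follows from Theorem 3.2, since that theorem applies along every sequence $\gamma_n\to0$.

*Proof of Theorem 4.1.* Put $L=1+\|e''\|$. By Taylor's formula, every nonnegative $C^2$ function on the circle satisfies
$$e'(t)^2\le2Le(t),\qquad e(t')\le2e(t)+L|t-t'|^2.\tag{7.1}$$
The proof rests on two estimates, both uniform in $t$:
$$P_0\{e(t)\le rL\}\le Cr^{3/2}\quad\text{for all }r>0,\tag{7.2}$$
$$P_0\{\mu\ge r,\ e(t)\le3r,\ L\le C\}\ge cr^{3/2}\quad\text{for all }r\le r_1,\tag{7.3}$$
where $r_1>0$ is a constant. The second estimate also gives (E3).

Consider case (a). On $\{\|e\|\le R\}$, with $R\ge1$, the event in (7.2) confines $(e(t),e'(t))$ to a rectangle of area $Cr^{3/2}R^2$, by (7.1). These two linear functionals are independent because $d\ge3$. The event thus has volume at most $Cr^{3/2}R^d$, and summing against the exponential tail proves (7.2). For (7.3), use the linear parametrization
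$$e=a_0+a_1\sin2\pi(\cdot-t)+\{1-\cos2\pi(\cdot-t)\}\,v,\qquad v\in\mathcal V_{d-2}.$$
If $2r\le a_0\le3r$, $|a_1|\le\sqrt r$ and $1\le v\le2$, then $e\ge a_0-a_1^2/2\ge r$. These curves form a bounded set of volume at least $cr^{3/2}$.

Consider case (b), and take $t=0$. Condition on all coefficients except $\eta_0$ and $\eta_1'$. On $j\le|\eta_1'|<j+1$, the conditional density of $(e(0),e'(0))$ is at most $C\exp(-cj^2)$. There one also has $L\le\tilde L+C(j+1)$, where $\tilde L$ depends only on the other coefficients and is square integrable. The rectangle argument again gives (7.2). By stationarity, the probability in (7.3) equals
$$\mathsf E_{P_0}\big(\mathrm{Leb}\{e\le3r\}\,\mathbf 1_{\mu\ge r,\,L\le C}\big)\ge c\sqrt r\,P_0(r\le\mu\le2r,\ L\le C)\ge cr^{3/2}.$$

Now let $w=n^{-2/3}$ and $0\le\gamma\le w$. For large $n$, one has $P_0\le P_\gamma\le2P_0$ on $\{e\ge\gamma\}$. Cover $T$ by $O(w^{-1/2})$ arcs $J$ of length $\sqrt w$. For $r\ge w$, the estimates (7.1)–(7.3) give
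$$P_\gamma(\min_Je\le r)\le Cr^{3/2}\qquad\text{and, if }r\le r_1,\qquad P_\gamma(\max_Je\le C_1r)\ge cr^{3/2}.$$
If $e_1$ is the lowest curve somewhere in $J$, then $\min_Je_1<\max_Je_i$ for every $i\ge2$. Splitting according to the dyadic size of $\min_Je_1$ bounds the probability of this event by
$$Cw^{3/2}+C\sum_{j\ge0}(2^jw)^{3/2}\exp\{-ck(2^jw)^{3/2}\}+\exp(-ck)\le C/n .$$
Hence $N_k\le Cn^{1/3}$, and Theorem 3.2 gives the upper bound. By (7.2), Theorem 3.3 applies with $s=2$ and a small multiple of $n^{-2/3}$. This gives the lower bound.

Finally, let $\gamma=0$. By (7.2), $\mathsf P\{\hat\gamma(t)\le\varepsilon w\}\le C\varepsilon^{3/2}$ for each $t$. By Markov's inequality, with probability at least $1-C\varepsilon^{3/2}$, the set $\{\hat\gamma>\varepsilon w\}$ carries half of the law of $\tau$ given $\Xi_0$. On that event, $\nu_0\ge P_0\{\mu<\hat\gamma(\tau)\}\ge c\varepsilon w$. The order of $\Omega_n$ now follows from (6.4). ∎

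*Proof of Theorem 4.2.* Suppose that the paths lie in $C^{s'}$, where $0<s'\le2$. Stationarity and the growth bound at the minimum give, for small $r$,
$$cr^{1+1/s'}\le\mathsf E_{P_0}\mathrm{Leb}\{e<r\}=P_0\{e(0)<r\}\le P_0(\mu<r)\le Cr .$$
This proves (E3) and
$$c/n\le w_n\le Cn^{-s'/(s'+1)}.\tag{7.4}$$
The lower bound follows from Theorem 3.3 with $w=w_n$.

For the upper bound, one may assume that $s'\le1$. By Fernique's theorem, the event
$$A_t=\{e\ge0,\ e(t)<w_n,\ \|e\|_{C^{s'}}\le C\sqrt{\log n}\}$$
has $P_0$-probability at least $1/(2n)$. Let $J=\lceil C'\log n\rceil$. The translates $A_t+jw_n$, $1\le j\le J$, are disjoint and lie above every edge $\gamma\le w_n$. Translation changes only $\eta_0$, and $Jw_n\sqrt{\log n}\to0$, so each translate has $P_\gamma$-probability at least $1/(4n)$.

Take $C'$ large and use a union bound over a grid of mesh $n^{-2/s'}$. With probability at least $1-1/n$, for every grid point $t$, one of $k-1$ independent errors falls in one of these translates. Their envelope is then at most $(J+2)w_n$ everywhere. Hence $N_k\le Cnw_n\log n$. Theorem 3.2 and the inequality $nw_n\ge c$ give the stated rate.

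Suppose now that $v_j\asymp(1+j)^{-1-2s}$. The paths lie in $C^{s'}$ for every $s'<s$, so (7.4) gives $w_n\le n^{-s/(s+1)+o(1)}$. For the reverse inequality, put $l=w_n^{1/s}$ and $\phi=2w_n\phi_0(\cdot/l)$. Here $\phi_0$ is a smooth function supported in $[-1,1]$, with $0\le\phi_0\le\phi_0(0)=1$. The Cameron–Martin norm is equivalent to the Sobolev norm of order $s+1/2$, so the norm of $\phi$ stays bounded.

Let $A=\{e\ge0,\ e(0)<w_n\}$. Every curve in $A-\phi$ has its minimum in $[-2w_n,-w_n]$ and attains it only in $[-l,l]$. At least $c/l$ rotations of this event are disjoint, so $G(A-\phi)\le Clw_n$. The Cameron–Martin formula and Hölder's inequality then give, for every $\varepsilon\in(0,1)$,
$$c/n\le G(A)\le C_\varepsilon\,G(A-\phi)^{1-\varepsilon}\le C_\varepsilon\,w_n^{(1+1/s)(1-\varepsilon)} .$$
Thus $w_n=n^{-s/(s+1)+o(1)}$, which completes the proof. ∎
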